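# The Value of Joint Optimization in Chained Batch-UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

Chained batch-UCB adds the $q$ confidence bounds of GP-BUCB into one acquisition, so that a batch can be optimized jointly instead of greedily. We determine how much this can gain. Over all Gaussian-process posteriors, dimensions, noise levels and exploration weights, the largest ratio of the joint optimum to the greedy value is $\sqrt{\frac12\log q}+\frac12+o(1)$. The ratio is bounded by an absolute constant if observations are noiseless, or if each batch is scored in its own greedy order. For a fixed posterior in the exploration regime, its square has the order of information gain divided by effective dimension. The ratio is then bounded for Matérn kernels and asymptotic to $\frac12\sqrt{\log q/(d+1)}$ for the RBF kernel. In the same regime, the gain has a cost: an exact maximizer that beats greedy by a factor $\rho$ leaves a maximal posterior variance of order $\rho^2$ times that of greedy.

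## 1 Introduction

Batch Bayesian optimization (BO) chooses $q$ evaluation points before seeing any of their outcomes. GP-BUCB (Desautels et al., 2014) chooses them one at a time, each maximizing an upper confidence bound whose variance is conditioned on the earlier choices. Anonymous (2026) sums these bounds into an acquisition called *chained batch-UCB* and maximizes it over the whole batch with a Muon-type solver. That work proves a regret bound of the GP-BUCB form. It also notes that the joint optimum is at least the greedy value, and that the greedy batch need not be a near-maximizer (its Remarks A.5 and A.7).

We ask how large this gap can be, and what a batch obtains by closing it. The answer limits the improvement available to every joint solver. The usual submodular guarantee does not apply, because the acquisition adds standard deviations and depends on the order of the points.

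We make three contributions.

- **The worst-case gain.** We determine the largest ratio of joint to greedy value up to an additive $o(1)$ (Theorem 4.1). Its growth requires both observation noise and the freedom to order the batch (Theorem 4.2).
- **The gain for a fixed kernel.** We determine the order of the ratio for every continuous covariance of infinite rank (Theorem 5.1), and its leading constant for the RBF kernel (Corollary 5.2).
- **The cost in posterior variance.** We show that residual variance grows as the square of the gain (Theorem 6.1). In a well-specified example, exact joint maximization multiplies Bayesian simple regret by at least $(\frac14-o(1))\log q$ (Corollary 6.2).

## 2 Related Work

**Greedy batch selection.** Greedy maximization of a monotone submodular function attains a $1-1/e$ fraction of the optimum (Nemhauser et al., 1978). This covers information gain (Srinivas et al., 2010) and acquisitions defined by an expected maximum over the batch (Wilson et al., 2018). Mussmann (2026) gives a tight, leverage-dependent ratio for the risk of greedy A-optimal design. We know of no earlier ratio for chained batch-UCB. For a constant mean, directly combining submodularity with Cauchy–Schwarz gives $O(\sqrt q)$, with a constant that depends on the signal-to-noise ratio.

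**Elliptical potentials and effective dimension.** GP-UCB analyses bound a sum of conditional standard deviations by $O(\sqrt{q\gamma_q})$. Li et al. (2019) showed that this is tight for a scalar linear model; see also Carpentier et al. (2020). We reuse their geometric sequence, and we extend tightness to every continuous kernel of infinite rank on a box. Janz et al. (2026) determine the orders of maximal effective dimension and information gain for Matérn and RBF kernels. We use their low-rank bound and their method of integrating effective dimension to obtain information gain.

**Greedy approximation and design.** Determinant estimates relate Gram–Schmidt distances to Kolmogorov widths (DeVore et al., 2013) and give rates for noiseless uncertainty sampling (Santin & Haasdonk, 2017). Lemma A.2 is an estimate of this kind that uses all the greedy subspaces at once. Lemma A.3 adapts the duality-gap analysis of vertex-direction methods (Wynn, 1970; Jaggi, 2013).

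## 3 Preliminaries

**Problem setup.** We study one round on a box $\Omega\subset\mathbb R^d$. The current GP posterior has a continuous mean $\mu$ and a continuous covariance $c\not\equiv0$. The noise variance $\sigma_n^2$ is positive unless stated otherwise. Let $\sigma(x\mid S)$ be the standard deviation after further observations at a multiset $S$. For a batch $Y=(y_1,\dots,y_q)\in\Omega^q$ and $\beta>0$, chained batch-UCB is

$$
\mathcal U(Y)=\sum_{i=1}^q\mu(y_i)+\beta^{1/2}B(Y),\qquad B(Y)=\sum_{i=1}^q\sigma(y_i\mid y_{<i}).
$$

The greedy batch $X^g$ has rows $x_k\in\arg\max_x[\mu(x)+\beta^{1/2}\sigma(x\mid x_{<k})]$, with arbitrary tie-breaking. We write $X^\star$ for any maximizer of $\mathcal U$.

**Gain and residual variance.** Adding a constant to $\mu$ changes neither batch. We normalize $\min_\Omega\mu=0$, which is the least favorable choice for greedy among those that keep $\mu$ nonnegative. The *gain* and the *residual variance* are

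$$
\rho=\frac{\mathcal U(X^\star)}{\mathcal U(X^g)},\qquad v(S)=\max_{x\in\Omega}\sigma^2(x\mid S).
$$

**Information gain and effective dimension.** Write $c(x,x')=\sigma_n^2\langle\phi(x),\phi(x')\rangle$ for a continuous feature map $\phi$. For a finitely supported measure $\xi$, including a multiset, put $M_\xi=\int\phi\phi^{\mathsf T}d\xi$. With $\operatorname{df}(M)=\operatorname{tr}\big(M(I+M)^{-1}\big)$, define

$$
\gamma_q=\tfrac12\max_{Y\in\Omega^q}\log\det(I+M_Y),\qquad p(t)=\sup_{\xi(\Omega)=t}\operatorname{df}(M_\xi).
$$

The maximal effective dimension $p(t)$ is nondecreasing, and $p(t)/t$ is nonincreasing. It is *slowly varying* if $p(at)/p(t)\to1$ as $t\to\infty$ for every $a>0$. Logarithms are natural, and $\asymp$ denotes equality up to constants independent of $q$.

## 4 The Worst-Case Gain

Let $\rho_q^\star$ be the supremum of $\rho$ over all $d,\Omega,\mu,c,\beta$, all $\sigma_n>0$, and all greedy batches of size $q$.

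**Theorem 4.1 (Sharp gain of joint optimization).** *As $q\to\infty$,*

$$
\rho_q^\star=\sqrt{\tfrac12\log q}+\tfrac12+o(1).
$$

*For every $q\ge1$, we also have $\rho_q^\star\le\frac32\sqrt{\frac12\log q+4}+1+\sqrt3$.*

A rank-one covariance attains the asymptotic value, and so do RBF posteriors (Appendix A.2.1). In that example, greedy repeatedly takes the most informative point, and its $k$th bonus has order $\sigma_n/\sqrt k$. The competing batch begins with almost uninformative points and increases their informativeness geometrically. By postponing learning, it keeps every bonus near $\sigma_n\sqrt{2\log q/q}$.

This strategy relies on the order of the rows, although the points are evaluated in parallel. Call $Y$ *pivoted* if, for every $k$, the row $y_k$ maximizes $\mu(y)+\beta^{1/2}\sigma(y\mid y_{<k})$ among $y_k,\dots,y_q$. Every batch has a pivoted ordering.

**Theorem 4.2 (Noise and order are both needed).**

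*(i) If $\sigma_n=0$, every batch satisfies $\mathcal U(Y)\le(1+\sqrt3)\,\mathcal U(X^g)$.*

*(ii) For any $\sigma_n\ge0$, every pivoted batch satisfies $\mathcal U(Y)\le20\,\mathcal U(X^g)$.*

Thus any gain above an absolute constant can be removed by relabeling the same experiments.

## 5 The Gain for a Fixed Kernel

The extremal instance in Theorem 4.1 changes with $q$. We now hold the posterior fixed.

**Assumption 1 (Exploration regime).** *The objects $\Omega,\mu,c,\sigma_n$ are fixed as $q\to\infty$, and $c$ has infinite rank. Either $\mu$ is constant, or $\beta=\beta(q)$ satisfies $\liminf\beta/q>0$.*

The condition on $\beta$ follows from the confidence assumption of Anonymous (2026). That assumption requires $|\mu(x)-f(x)|\le\beta^{1/2}\sigma(x\mid S)$ for the objective $f$ whenever $|S|<q$. Taking $S$ to be $q-1$ copies of $x$ gives $\beta\ge(q-1)\|\mu-f\|_\infty^2/\sigma_n^2$. If instead $\beta$ is fixed and $\mu$ is nonconstant, the mean dominates and $\rho\to1$.

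**Theorem 5.1 (Gain, information and effective dimension).** *Under Assumption 1,*

$$
(1-o(1))\,\sigma_n\sqrt{q\gamma_q}\le\max_YB(Y)\le(1+o(1))\,\sigma_n\sqrt{2q\gamma_q},
$$

*whereas $B(X^g)\asymp\sqrt{q\,p(q)}$. Moreover,*

$$
\rho^2\asymp\gamma_q/p(q).
$$

*If $p$ is slowly varying, then $\max B\sim\sigma_n\sqrt{2q\gamma_q}$ and $\rho^2\sim\gamma_q/(2p(q))$.*

**Corollary 5.2 (Matérn and RBF kernels).** *Let Assumption 1 hold for a posterior given finitely many noisy observations. For a Matérn prior, $\rho=O(1)$. For an RBF prior with any length scales,*

$$
\rho\sim\frac12\sqrt{\frac{\log q}{d+1}}.
$$

The joint optimum therefore attains, up to a constant, the bound on $B$ used in regret analyses. For the RBF kernel, the greedy batch stays below that bound by an unbounded factor.

## 6 The Cost of the Gain

A larger exploration bonus might be expected to indicate a more informative batch. For residual variance, the relation is the reverse.

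**Theorem 6.1 (Residual variance of exact maximizers).** *Under Assumption 1, $v(X^g)\asymp\min_{Y\in\Omega^q}v(Y)$, and every exact maximizer satisfies*

$$
v(X^\star)/v(X^g)\asymp\rho^2.
$$

*If $p$ is slowly varying, then $v(X^g)\sim\min_Yv(Y)$ and*

$$
(1-o(1))\rho^2\le v(X^\star)/v(X^g)\le(4+o(1))\rho^2.
$$

For the RBF kernel, greedy is thus asymptotically optimal for residual variance. Every exact maximizer is worse by a factor of at least $(1-o(1))\log q/(4d+4)$. The same mechanism can affect the final decision.

**Corollary 6.2 (Simple regret).** *Let $f(x)=\zeta x$ on $[-1,1]$, with $\zeta\sim\mathcal N(0,1)$ and $\sigma_n=1$. After one batch, recommend a maximizer of the posterior mean. For every $\beta>0$, the expected simple regret of $X^\star$ is at least $(\frac14-o(1))\log q$ times that of $X^g$.*

## 7 Conclusion and Discussion

Joint optimization of chained batch-UCB can improve on greedy by a factor of $\sqrt{\frac12\log q}+\frac12+o(1)$, and by no more. The unbounded part of this gain comes from row order. For a fixed posterior in the exploration regime, it is accompanied by a proportionally larger residual standard deviation. Acquisition value can therefore be a misleading way to rank solvers.

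Our separations concern one round and large $q$. They do not predict performance at batch sizes such as $q=8$, and they do not compare cumulative regret over many rounds. Sections 5 and 6 fix $d$, so they lie outside the range $q\le d$ considered by Anonymous (2026). We have not determined the best constants in Theorem 4.2.

## A Proofs

### A.1 Conventions and two auxiliary lemmas

When $\sigma_n>0$, we divide $\mathcal U$ and $\mu$ by $\beta^{1/2}\sigma_n$ and work with $\beta=\sigma_n=1$. Then $\sigma^2(x\mid S)=\langle\phi(x),(I+M_S)^{-1}\phi(x)\rangle$. When $\sigma_n=0$, we normalize only $\beta=1$.

For a batch $Y$, write $s_i=\sigma(y_i\mid y_{<i})$. In the noisy case, put $J=\sum_i\log(1+s_i^2)=\log\det(I+M_Y)$. For the greedy batch, write

$$
g_k=\max_x\sigma(x\mid x_{<k}),\qquad h_k=\max_x[\mu(x)+\sigma(x\mid x_{<k})],\qquad H=\sum_{k=1}^qh_k=\mathcal U(X^g).
$$

Both sequences are nonincreasing, $g_k\le h_k$, and $0\le\mu\le h_q$. Set $L=\log q$.

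For $s\ge0$, we use

$$
s-s^2\le\frac{s}{\sqrt{1+s^2}}\le\sqrt{\log(1+s^2)},\qquad s\le\tfrac32\sqrt{\log(1+s^2)}+(s-\sqrt3)_+ .\tag{1}
$$

The last inequality holds because $\log(1+u)\ge4u/9$ on $[0,3]$, by concavity.

**Lemma A.1 (Effective dimension).** *For every multiset $S$ of $k\ge0$ points and every $t>0$,*

$$
p(t)\le t\,v(S)+k\min\{1,v(S)\}.\tag{2}
$$

*Let $D(t)=\sup_{\xi(\Omega)=t}\log\det(I+M_\xi)$. Then $J\le2\gamma_q\le D(q)$, and for $0\le t'\le t$,*

$$
D(t)-D(t')\le\int_{t'}^t p(u)\,\frac{du}u,\tag{3}
$$

$$
D(t)\le\log\det(I+M_S)+t\,v(S)-\operatorname{df}(M_S).\tag{4}
$$

*Proof.* Let $M=M_\xi$ with $\xi(\Omega)=t$, and let $A=M_S$. By monotonicity,

$$
\operatorname{df}(M)\le\operatorname{df}(M+A)\le\operatorname{tr}\big((M+A)(I+A)^{-1}\big)\le t\,v(S)+\operatorname{df}(A).
$$

Both $\operatorname{df}(A)\le\operatorname{rank}A\le k$ and $\operatorname{df}(A)=\sum_{x\in S}\sigma^2(x\mid S)\le k\,v(S)$ hold, which gives (2). Inequality (3) follows by integrating $u\frac{d}{du}\log\det(I+uM)=\operatorname{df}(uM)$. Inequality (4) is the tangent bound at $I+A$ for the concave function $\log\det$. ∎

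**Lemma A.2 (Large bonuses).** *Let $\sigma_n\in\{0,1\}$ and $h(t)=h_{\lceil t\rceil}$. For $r\le q$, the $r$ largest of $s_1,\dots,s_q$ have sum at most*

$$
\sqrt3\,\sigma_nr+\frac{3\sqrt3}2\int_0^{2r/3}h(t)\,dt.
$$

*Consequently,*

$$
qh_q+\sum_i(s_i-\sqrt3\,\sigma_n)_+\le(1+\sqrt3)H.\tag{5}
$$

*Proof.* Let $b_1\ge\dots\ge b_r$ be the $r$ largest values of $(\sigma_n^2+s_i^2)^{1/2}$. By reducing $r$, we may assume $b_r>0$.

*Step 1 (eigenvalue tails).* Fix $m\le r$. Let $K$ be the covariance matrix of the rows that give $b_1,\dots,b_m$, and let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $K+\sigma_n^2I$. Deleting the other rows can only increase conditional variances, so $\prod_{i\le m}b_i^2\le\prod_j\lambda_j$.

Conditioning on $x_{<k}$ subtracts from $K$ a matrix of rank at most $k-1$. It leaves a positive semidefinite matrix with diagonal at most $h_k^2$. Apply Ky Fan's minimum principle to a subspace of dimension $m-k+1$ in the kernel of the subtracted matrix. This gives $\sum_{j\ge k}\lambda_j\le m(\sigma_n^2+h_k^2)$. With $\lambda(t)=\lambda_{\lceil t\rceil}$, we obtain

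$$
T(t):=\int_t^m\lambda\le m\big(\sigma_n^2+h(t)^2\big).
$$

*Step 2 (determinants).* Let $w(t)=\min\{t/2,m-t\}$, so that $\int_0^m\log w=m\log(m/3)-m$. Since $T'=-\lambda$ and $w\log T$ vanishes at both endpoints, $\int_0^m w\lambda/T=\int_0^m w'\log T$. Integrating $\log(w\lambda/T)\le w\lambda/T-1$ gives

$$
\int_0^m\log\lambda\le\int_0^m(1+w')\log T-m\log\frac m3=\frac32\int_0^{2m/3}\log T-m\log\frac m3.
$$

Set $z(t)=\sqrt{3(\sigma_n^2+h(2t/3)^2)}$. Step 1 now yields $\sum_{i\le m}\log b_i\le\int_0^m\log z$ for every $m\le r$.

*Step 3 (from products to sums).* The numbers $\int_{i-1}^i\log(z/b_i)$ have nonnegative partial sums, and $b_i$ is nonincreasing. Summation by parts gives

$$
\int_0^rz-\sum_{i\le r}b_i\ge\sum_{i\le r}b_i\int_{i-1}^i\log(z/b_i)\ge0.
$$

The first claim follows from $z(t)\le\sqrt3(\sigma_n+h(2t/3))$.

For (5), apply that claim to the rows with $s_i>\sqrt3\sigma_n$. Since $\int_0^{2q/3}h\le H-qh_q/3$, the left side of (5) is at most $\frac{3\sqrt3}2H+(1-\frac{\sqrt3}2)qh_q$. Finally, $qh_q\le H$. ∎

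### A.2 Proofs for Section 4

#### A.2.1 Proof of Theorem 4.1

*Step 1 (the bound for every $q$).* By (2),

$$
h_{k+1}\ge\sqrt{p(t)/(t+k)}\qquad(0\le k<q).\tag{6}
$$

The case $k=0$ gives $p(t)\le tH^2$. Summing (6) gives $H\ge2\sqrt{p(t)}\,(\sqrt{t+q}-\sqrt t)$. Hence, for $t\le q$,

$$
p(t)\le\frac{H^2}{4q}\Big(\sqrt{1+t/q}+\sqrt{t/q}\Big)^2\le\frac{H^2}{4q}\big(1+5\sqrt{t/q}\big)\le\frac{2H^2}q.\tag{7}
$$

In $J\le\int_0^qp(t)\,dt/t$, use $p(t)\le tH^2$ below $1/q$ and (7) above it. This gives

$$
qJ\le(L/2+4)H^2.\tag{8}
$$

By (1), (5) and Cauchy–Schwarz,

$$
\mathcal U(Y)\le\tfrac32\sqrt{qJ}+(1+\sqrt3)H.\tag{9}
$$

Together, (8) and (9) prove the nonasymptotic bound.

*Step 2 (near-extremal instances have small $H$).* For the asymptotic upper bound, it suffices to consider sequences of instances and batches with $q\to\infty$ and $\mathcal U(Y)\ge\sqrt{L/2}\,H$. By (5), $\mathcal U(Y)\le\sqrt3q+(1+\sqrt3)H$, so eventually $H<q$.

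For $t\le t_0:=H^4/q^3$, put $u=(tH^2)^{1/3}<q$. Apply (2) to the first $k=\lfloor u\rfloor$ greedy rows. Since $h_{k+1}\le H/(k+1)$, we get $p(t)\le u+tH^2/u^2=2u$. Using this below $t_0$ and (7) above it,

$$
qJ/H^2\le6+8\log(q/H).
$$

Then (9) forces $\log(q/H)\ge(1/36-o(1))L$. By (8), $J=o(H)$, and in particular $J=o(q)$.

Let $r=\#\{i:s_i>1\}$, so that $r\le2J$. For the other rows, (1) gives $s_i\le\sqrt{\log(1+s_i^2)}+2\log(1+s_i^2)$. Applying Lemma A.2 to the $r$ large rows, we obtain

$$
\mathcal U(Y)\le\sqrt{qJ}+qh_q+3\sum_{k\le r}h_k+o(H).\tag{10}
$$

*Step 3 (the shape of the greedy scores).* The last three terms of (10) are $O(H)$, so $qJ\ge(1-o(1))LH^2/2$. Splitting the integral for $J$ at $1/q$ and $t_1=q/L$ gives

$$
J\le H^2/q+2L\,p(t_1)+2(H^2/q)\log L.
$$

Therefore $p(t_1)\ge(1-o(1))H^2/(4q)$. Insert this in (6). Since $r+t_1=o(q)$, for each fixed $\varepsilon\in[0,1)$ we have

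$$
\sum_{r<k\le(1-\varepsilon)q}h_k\ge\big(\sqrt{1-\varepsilon}-o(1)\big)H.
$$

Taking $\varepsilon=0$ shows that $\sum_{k\le r}h_k=o(H)$. For $\varepsilon>0$, monotonicity gives $\varepsilon qh_q\le(1-\sqrt{1-\varepsilon}+o(1))H$. Letting $\varepsilon\to0$ yields $qh_q\le(\frac12+o(1))H$. Now (8) and (10) give $\mathcal U(Y)/H\le\sqrt{L/2}+\frac12+o(1)$.

*Step 4 (matching example).* For large $q$, take

$$
\Omega=[0,1],\qquad c(x,x')=a^2xx',\qquad a=\sqrt q/L>1,\qquad\mu(x)=(1-x)/\sqrt q.
$$

After $k-1$ observations at $1$, the standard deviation at $x$ is $x(a^{-2}+k-1)^{-1/2}$. Its slope exceeds $q^{-1/2}$ for $k\le q$. Hence $1$ is the unique greedy choice at every step, and $H\le a+2\sqrt q$.

Following Li et al. (2019), consider

$$
y_i=a^{-1}\sqrt{\tau(1+\tau)^{i-1}}.\tag{11}
$$

Then $1+a^2\sum_{j<i}y_j^2=(1+\tau)^{i-1}$, so $s_i^2=\tau$ for every $i$. Choose $\tau=(2L-4\log L)/q$. The batch is feasible because $y_i^2\le\tau e^{q\tau}/a^2\le2/L$. Thus

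$$
\rho_q^\star\ge\frac{\sqrt{2L-4\log L}+1-\sqrt{2/L}}{2+1/L}=\sqrt{L/2}+\tfrac12-o(1).\qquad∎
$$

*Remark (realization by RBF posteriors).* Fix $q$, and take a centered RBF prior with length scale $\ell$ and variance $a^2\ell^2$. Condition on $n$ zero observations at $0$. As $n\to\infty$ and then $\ell\to\infty$, the covariance converges uniformly to $a^2xx'$. Add one observation at $\varepsilon$ with value $-1/(a^2\varepsilon\sqrt q)$, and let $\varepsilon\to0$ last. The limiting covariance is unchanged, and the limiting mean is $-x/\sqrt q$, which normalizes to the mean in Step 4. The limiting greedy choices are unique, so the ratios converge. Rescaling the outputs gives unit prior variance, and extra coordinates with long length scales allow $q\le d$.

#### A.2.2 Proof of Theorem 4.2

Part (i) is (5) with $\sigma_n=0$, since $\mu\le h_q$. It remains to prove (ii) with $\sigma_n=1$.

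Let $a_k=\mu(y_k)+s_k$. Pivoting makes $a_k$ nonincreasing and gives $\sigma(y_j\mid y_{<k})\le a_k$ for $j\ge k$. The numbers $u_k=(a_k-h_q)_+$ are also nonincreasing, and $u_k\le s_k$. For $1\le k\le q/2$, put

$$
W=(I+M_{y_{1:k}})^{-1/2}\,M_{y_{k+1:2k}}\,(I+M_{y_{1:k}})^{-1/2}.
$$

Then $\operatorname{tr}W\le ka_k^2$. The ordered eigenvalues of $W$ are at most those of $M_{y_{k+1:2k}}$, so (6) gives $\operatorname{df}(W)\le p(k)\le2kh_k^2$. The inequality $\log(1+w)\le w/\sqrt{1+w}$ and Cauchy–Schwarz yield

$$
k\log(1+u_{2k}^2)\le\log\det(I+W)\le\sqrt{\operatorname{tr}W\cdot\operatorname{df}(W)}\le\sqrt2\,k\,a_kh_k.
$$

For each $j\ge2$, use $a_j\le h_q+u_j$, apply (1) to $u_j$, and use this estimate with $k=\lfloor j/2\rfloor$. Together with $a_1\le H$ and (5), this gives

$$
\mathcal U(Y)\le(2+\sqrt3)H+3\cdot2^{1/4}\sum_{k\le q/2}\sqrt{a_kh_k}\le(2+\sqrt3)H+3\cdot2^{1/4}\sqrt{\mathcal U(Y)H}.
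$$

Solving the quadratic inequality gives $\mathcal U(Y)\le20H$. ∎

### A.3 Proofs for Section 5

In normalized units, Assumption 1 gives $\omega:=\max\mu=O(q^{-1/2})$. Put $\kappa=\max\|\phi\|^2$. For any finite-dimensional subspace $E$, splitting the trace between $E$ and $E^\perp$ gives the low-rank bound

$$
p(t)\le\dim E+t\max_x\operatorname{dist}(\phi(x),E)^2.\tag{12}
$$

Thus $p(t)\le\kappa t$, and compactness of $\phi(\Omega)$ gives $p(t)=o(t)$. By (3), $\gamma_q=o(q)$. Infinite rank provides arbitrarily many points with linearly independent features. Spreading observations equally over them shows that $p(t)\to\infty$ and $\gamma_q/\log q\to\infty$.

**Lemma A.3 (Greedy variances).** *Under Assumption 1, for large $q$, we have $g_k^2\asymp p(k)/k$ uniformly in $1\le k\le q+1$. If $p$ is slowly varying, then $kg_k^2/p(k)\to1$ as $k\to\infty$, uniformly in $q\ge k-1$.*

*Proof. Step 1 (lower bounds).* By (2), $p(\eta k)\le(1+\eta)kg_k^2$ for every $\eta>0$. Taking $\eta=1$ proves the general lower bound. Under slow variation, letting $k\to\infty$ and then $\eta\to0$ proves the sharp one. In particular, $\omega/g_q\to0$. For the upper bounds it suffices to treat $k\le q$, since $g_{q+1}\le g_q$.

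*Step 2 (the information deficit).* Put

$$
J_k=\log\det(I+M_{x_{1:k}}),\qquad n_k=\operatorname{df}(M_{x_{1:k}}),\qquad\delta_k=D(k)-J_k\ge0.
$$

The row $x_{k+1}$ has conditional standard deviation at least $g_{k+1}-\omega$. Hence, for $k<q$, we have $J_{k+1}-J_k=\theta_kg_{k+1}^2$ with

$$
\frac{(1-\omega/g_q)^2}{1+g_{k+1}^2}\le\theta_k\le1.
$$

For large $q$, it follows that $\theta_k\ge\theta:=1/(2+2\kappa)$.

By (4), $\delta_k+n_k\le kg_{k+1}^2$. By (3), $D(k+1)-D(k)\le p(k)/k$. Therefore

$$
\delta_{k+1}\le\Big(1-\frac\theta k\Big)\delta_k+\frac{p(k)-\theta_kn_k}k.\tag{13}
$$

Since $p(1)\ge\kappa/(1+\kappa)$, we have $\delta_1\le\kappa\le p(1)/\theta$. Induction in (13) gives $\delta_k\le p(k)/\theta$. For $1\le j<k$, (3) also gives

$$
(k-j)\,g_k^2\min_{j\le i<k}\theta_i\le J_k-J_j\le p(k)\log(k/j)+\delta_j.\tag{14}
$$

Taking $j=\lfloor k/2\rfloor$ proves $g_k^2=O(p(k)/k)$ for $k\ge2$. The case $k=1$ is immediate.

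*Step 3 (the sharp upper bound).* Step 2 implies $g_k\to0$ and $\theta_k\to1$, uniformly in $q$. Suppose $p$ is slowly varying. Fix $\varepsilon\in(0,1)$ and let $j=\lfloor\varepsilon k\rfloor$. The derivative identity in the proof of Lemma A.1 gives

$$
n_k\log(k/j)\ge J_k-\log\det\big(I+\tfrac jkM_{x_{1:k}}\big)\ge J_k-J_j-\delta_j.
$$

By Steps 1 and 2, the right side is at least $(1-o(1))p(k)\log(k/j)-p(k)/\theta$. Letting $\varepsilon\to0$ after $k\to\infty$ shows that $n_k\ge(1-o(1))p(k)$.

Iterating (13) from $j$ to $k$ now gives $\delta_k\le\varepsilon^\theta p(k)/\theta+o(p(k))$. Hence $\delta_k=o(p(k))$. Finally, (14) with $j=\lfloor(1-\varepsilon)k\rfloor$ gives

$$
\limsup kg_k^2/p(k)\le-\log(1-\varepsilon)/\varepsilon.
$$

Let $\varepsilon\to0$. ∎

#### A.3.1 Proof of Theorem 5.1

*Step 1 (upper bound on the bonus).* By (1), $\sum_is_i^2\le2(1+\kappa)\gamma_q$ and

$$
B(Y)\le\sqrt{2q\gamma_q}+2(1+\kappa)\gamma_q=(1+o(1))\sqrt{2q\gamma_q}.
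$$

*Step 2 (a batch with equal bonuses).* Fix $\varepsilon\in(0,1]$ and set

$$
m=\lceil\varepsilon q\rceil,\qquad\tau=\frac{2\gamma_m-\log(1+q\kappa)}{q+m},\qquad k_0=\lceil1/\tau\rceil.
$$

Since $\gamma_m/\log q\to\infty$, we have $\tau>0$ eventually and $k_0=o(q)$. Begin the batch with $k_0$ copies of any point. The variance there is at most $\tau$ from then on. Whenever the maximal variance is at least $\tau$, the intermediate value theorem provides a point of variance exactly $\tau$. Append that point.

Suppose this process stops at a multiset $S$ of fewer than $q$ rows. Then $v(S)<\tau$, and (4) gives

$$
2\gamma_m\le\log\det(I+M_S)+m\,v(S)<\log(1+q\kappa)+q\tau+m\tau=2\gamma_m,
$$

a contradiction. Consequently,

$$
\max B\ge(q-k_0)\sqrt\tau=(1-o(1))\sqrt{2q\gamma_m/(1+\varepsilon)}.\tag{15}
$$

The choice $\varepsilon=1$ proves the stated lower bound.

*Step 3 (the ratio).* Lemma A.3 gives $\sum_{k\le q}g_k\asymp\sqrt{q\,p(q)}$, using $p(k)\le p(q)$ for the upper bound and $g_k\ge g_q$ for the lower bound. Both $H$ and $B(X^g)$ differ from this sum by at most $q\omega=O(\sqrt q)$. Likewise, $\max\mathcal U=\max B+O(\sqrt q)$. These errors are negligible, so $\rho^2\asymp\gamma_q/p(q)$.

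*Step 4 (slow variation).* Lemma A.3 now gives $H\sim2\sqrt{q\,p(q)}$ and $J_q\sim\sum_{k\le q}p(k)/k$. For each fixed $\eta\in(0,1)$, the last sum is at least $(1-o(1))p(q)\log(1/\eta)$. Hence $p(q)=o(J_q)$. Since $J_q\le2\gamma_q\le J_q+\delta_q$,

$$
2\gamma_q\sim\sum_{k\le q}p(k)/k.\tag{16}
$$

The terms with $m<k\le q$ sum to $O(p(q))$, so $\gamma_m\sim\gamma_q$. Letting $\varepsilon\to0$ in (15) gives $\max B\sim\sqrt{2q\gamma_q}$. Therefore $\rho^2\sim\gamma_q/(2p(q))$. ∎

#### A.3.2 Proof of Corollary 5.2

Conditioning on fixed noisy data multiplies the prior features by a fixed invertible contraction. Thus $p_{\rm prior}(t/C)\le p(t)\le p_{\rm prior}(t)$ for a constant $C$, and it suffices to estimate $p$ for the prior. We rescale the box so that all length scales are one.

*Matérn kernels.* Janz et al. (2026, Corollary 7, Table 1 and Remarks 1–2) prove the following on a box. The supremum of $\operatorname{tr}(K(K+\lambda I)^{-1})$ over $n$-point Matérn-$\nu$ Gram matrices is $O((n/\lambda)^{d/(2\nu+d)})$ for all $n\ge1$ and $\lambda>0$, with a matching lower bound when $1\le\lambda\le n$. Approximating weights by rationals gives $p(t)\asymp t^{d/(2\nu+d)}$ as $t\to\infty$. By (3), $\gamma_q=O(p(q))$, so $\rho=O(1)$.

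*The RBF kernel.* Use the features $\phi_\alpha(x)=Ce^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$, indexed by $\alpha\in\mathbb N^d$. Let $E_n$ be the coordinate subspace with $|\alpha|\le n$, of dimension $\binom{n+d}d$. Uniformly on the box,

$$
\operatorname{dist}(\phi(x),E_n)^2=C^2e^{-\|x\|^2}\sum_{j>n}\frac{\|x\|^{2j}}{j!}\le e^{-n\log n+O(n)}.
$$

For a lower bound, let $\xi$ be the uniform probability measure. By the three-term recurrence, the orthonormal tensor Legendre polynomials of degree at most $n$ have monomial coefficients bounded by $e^{O(n)}$. Hence the coefficient norm of any polynomial of that degree is at most $e^{O(n)}$ times its $L^2(\xi)$ norm. Since $\alpha!\le n!$ for $|\alpha|\le n$,

$$
\langle u,M_\xi u\rangle\ge e^{-n\log n-O(n)}\|u\|^2\qquad(u\in E_n).
$$

So $M_\xi$ has at least $\dim E_n$ eigenvalues of at least this size. It is a trace-norm limit of operators from finitely supported probability measures, so $p(t)\ge\operatorname{df}(tM_\xi)$.

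Take $n=\lfloor(1+\varepsilon)\log t/\log\log t\rfloor$ in (12), and $n=\lfloor(1-\varepsilon)\log t/\log\log t\rfloor$ in the lower bound. Letting $\varepsilon\to0$ gives

$$
p(t)\sim\frac1{d!}\Big(\frac{\log t}{\log\log t}\Big)^d.
$$

This function is slowly varying. By (16), $2\gamma_q\sim p(q)\log q/(d+1)$, and Theorem 5.1 gives the claim. ∎

### A.4 Proofs for Section 6

#### A.4.1 Proof of Theorem 6.1

Let $Y=X^\star$ and $\phi_i=\phi(y_i)$.

*Step 1 (upper bound by exchange).* Delete a row with the smallest $s_i$ and append any $x$. The remaining bonuses do not decrease, and the new bonus is at least $\sigma(x\mid Y)$. Optimality therefore gives

$$
\sqrt{v(Y)}\le B(Y)/q+\omega.\tag{17}
$$

*Step 2 (lower bound by duplication).* For $i<q$, delete the last row and insert a copy of $y_i$ immediately after row $i$. The copy earns the bonus $s_i/\sqrt{1+s_i^2}\ge s_i-s_i^2$.

Consider a later row $j<q$. It loses nothing if $s_j=0$. Otherwise, put

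$$
V=I+M_{y_{<j}},\qquad z_{ij}=\langle\phi_j,V^{-1}\phi_i\rangle^2/s_j^2.
$$

Cauchy–Schwarz gives $z_{ij}\le\langle\phi_i,V^{-1}\phi_i\rangle$. By the Sherman–Morrison formula, the new variance of row $j$ is

$$
s_j^2\Big(1-\frac{z_{ij}}{1+\langle\phi_i,V^{-1}\phi_i\rangle}\Big)\ge\frac{s_j^2}{1+z_{ij}}.
$$

Its bonus thus falls by at most $s_jz_{ij}/2$. Moreover,

$$
\sum_{i<j}z_{ij}=\langle\phi_j,V^{-1}(V-I)V^{-1}\phi_j\rangle/s_j^2\le1.
$$

None of these $q-1$ modifications increases $\mathcal U$. Summing the resulting inequalities gives $(q-1)(s_q+\omega)\ge\sum_{i<q}(s_i/2-s_i^2)$. Hence

$$
q(s_q+\omega)\ge\tfrac12B(Y)-\sum_is_i^2,\qquad v(Y)\ge\sigma^2(y_q\mid Y)=\frac{s_q^2}{1+s_q^2}.\tag{18}
$$

Steps 1 and 2 do not use Assumption 1.

*Step 3 (comparison with greedy).* Let $b=\max B/q$. By Theorem 5.1, $b\asymp\sqrt{\gamma_q/q}$. Thus $b\to0$, $\omega=o(b)$, and $\sum_is_i^2=O(\gamma_q)=o(qb)$. Optimality gives $B(Y)\ge qb-q\omega$, so $B(Y)\sim qb$. Now (17) and (18) yield

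$$
(\tfrac14-o(1))b^2\le v(X^\star)\le(1+o(1))b^2.
$$

Lemma A.3 gives $v(X^g)=g_{q+1}^2\asymp p(q)/q$. Therefore $v(X^\star)/v(X^g)\asymp\gamma_q/p(q)\asymp\rho^2$.

Under slow variation, $v(X^g)\sim p(q)/q$ and $b^2\sim2\gamma_q/q\sim4\rho^2p(q)/q$. This gives the stated constants.

Finally, (2) shows that every batch of size $q$ has residual variance at least $p(\eta q)/((1+\eta)q)$. Taking $\eta=1$, or letting $\eta\to0$ under slow variation, proves the optimality claims for greedy. ∎

#### A.4.2 Proof of Corollary 6.2

Here $\phi(x)=x$, $\omega=0$, and $v(Y)$ is the posterior variance of $\zeta$. Greedy always chooses $\pm1$, so $v(X^g)=1/(q+1)$.

For large $q$, the batch (11) with $a=1$ and $\tau=(L-\log L)/q$ is feasible, because $\tau e^{q\tau}\le1$. Thus $B(X^\star)\ge(1-o(1))\sqrt{qL}$. Also $\sum_is_i^2\le2\log(1+q)$, so (18) gives $v(X^\star)\ge(1-o(1))L/(4q)$.

The posterior mean $\hat\zeta$ is a centered Gaussian with variance $1-v(Y)$, and the recommendation is $\operatorname{sign}\hat\zeta$. Its expected simple regret is

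$$
\mathbb E|\zeta|-\mathbb E|\hat\zeta|=\sqrt{2/\pi}\,\big(1-\sqrt{1-v(Y)}\big).
$$

This is at least $v(Y)/\sqrt{2\pi}$, with asymptotic equality as $v(Y)\to0$. Comparing the two batches proves the claim. ∎
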